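\documentclass[a4paper]{lipics-v2021}

\usepackage{amsthm,amsmath,amssymb,url,hyperref}
\nolinenumbers

\title{Model Checking a Linear Recurrence of Order Six Is Undecidable for Typical Angles}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Logic and verification}
\keywords{Model checking, linear recurrence sequences, shrinking targets, continued fractions, prefix-independent languages, undecidability}

\begin{document}

\maketitle
\begin{abstract}
The signs of a real algebraic linear recurrence sequence (LRS) of order at most four can be checked against any $\omega$-regular language. We ask at which order this ceases to be possible. (i) We reduce Hilbert's tenth problem to checking the signs of $n\sin^2(\pi n\theta)-1$, an LRS of order six with three dominant roots, against prefix-independent $\omega$-regular languages. The languages do not depend on $\theta$. The reduction is correct for every \emph{typical} $\theta$, meaning that $\theta$ has irrationality exponent $2$ and its continued fraction contains every finite block. Almost every number is typical, and so are some computable ones. (ii) We show that prefix-independent model checking is decidable for real algebraic LRS of order at most five. Recent preprints on effective non-cancellation extend this to all $\omega$-regular languages. (iii) It follows that undecidability for real algebraic LRS begins exactly at order six, provided that $e^{2\pi i\theta}$ is algebraic for at least one typical $\theta$. This proviso is expected to hold, but is unproven.
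\end{abstract}

\section{Introduction}

A real sequence $(\mu_n)_{n=0}^\infty$ is a \emph{linear recurrence sequence (LRS)} of order $d$ if it satisfies a relation $\mu_{n+d}=c_{d-1}\mu_{n+d-1}+\cdots+c_0\mu_n$ with $c_0\ne0$, and no shorter one. Its characteristic roots are the roots of $X^d-c_{d-1}X^{d-1}-\cdots-c_0$. Those of largest modulus are \emph{dominant}, and the LRS is \emph{simple} if no root is repeated. The \emph{sign description} of the LRS is the word over $\Sigma=\{-1,0,1\}$ whose $n$-th letter is the sign of $\mu_n$. The model-checking problem asks whether this word belongs to a given $\omega$-regular language. The language is \emph{prefix-independent} if changing a finite prefix of a word never affects membership.

The known algorithms compare the sign description with a toric word, i.e., a coding of a rotation, and then appeal to the work of Sem\"enov on almost-periodic words \cite{semenov}. In this way Almagor et al.\ \cite{almagor} decide prefix-independent properties of simple LRS; see also \cite{toric,powerofpos}. A repeated dominant root perturbs the toric word by a noise that decays only polynomially. Vahanwala \cite{noisy} identifies codings that tolerate such noise. He deduces that model checking is decidable for real algebraic LRS of order at most four, and for those with two dominant roots whose ratio is not a root of unity.

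As he points out, there are obstacles to going much further. With three dominant roots, the sign description need not be almost-periodic \cite[Sec.~4]{almagor}. Ouaknine and Worrell \cite{pos6} decide positivity and ultimate positivity up to order five, but show that doing so at order six would settle open problems in Diophantine approximation. Noisy Sturmian words raise problems of the same kind \cite[Sec.~5]{noisy}. None of this excludes an algorithm, and so we ask: if the angles of the characteristic roots behave as number theorists expect, does model checking at order six become decidable?

We show that the expected behaviour makes it undecidable. For irrational $\theta$, let $x_\theta$ be the sign description of
\begin{equation}
\label{eq:mu}
\mu_n=n\sin^2(\pi n\theta)-1 .
\end{equation}
This is an LRS of order six, whose characteristic roots $1,e^{2\pi i\theta},e^{-2\pi i\theta}$ are all double. We call $\theta$ \emph{typical} if it has irrationality exponent $2$ and every finite block of positive integers occurs in its continued fraction.

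Our first and main contribution (Thm.~\ref{thm:main}) translates each system $\mathcal E$ of Diophantine equations into a prefix-independent $\omega$-regular language $L_{\mathcal E}$ such that, for every typical $\theta$, we have $x_\theta\in L_{\mathcal E}$ if and only if $\mathcal E$ has a solution. The undecidability is not due to information hidden in $\theta$: the answers are the same for all typical angles, and some of these are computable.

Our second contribution is a short complement. We show that prefix-independent model checking is decidable for real algebraic LRS of order at most five (Thm.~\ref{thm:five}). The non-cancellation theorem of the recent preprints \cite{baccetti,hejian} removes the restriction on the language.

Together, these results place the onset of undecidability exactly at order six, as soon as a single algebraic number on the unit circle has a typical angle (Cor.~\ref{cor:threshold}). We do not prove that such a number exists, so for algebraic and integer sequences our undecidability result is conditional.

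The idea of the main proof is as follows. The negative terms of \eqref{eq:mu} correspond to the lattice points in a slowly narrowing region of the plane. Consecutive points locally differ by one of three vectors, and as the region narrows these vectors disappear one by one. The occurrences of a disappearing vector are again the lattice points of a narrowing region, so the process can be nested. The time of a disappearance is, up to a small error, a smooth \emph{non-linear} function of the vector, and we show that an automaton can read a multiple of this time approximately modulo $1$. Mixed finite differences of the readings then let it check sums and products of partial quotients of $\theta$.

We use the three-gap theorem \cite{slater} throughout. The nesting follows Ostrowski numeration, which is also how automata handle noiseless Sturmian words \cite{sturmian}. Hilbert's tenth problem was applied to linear dynamical systems in \cite{multiple}, where the starting point ranges over a semi-algebraic set. Deriving undecidability from a sequence that realises all finite patterns is the theme of \cite{rich}, which concerns first-order theories of arithmetic. Here there is just one orbit, and it is observed only by a finite automaton.

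\section{Shrinking Targets}
\label{sec:targets}

Let $\theta$ be irrational, and let $\|\cdot\|$ denote the distance to the nearest integer. We write $q_k$ for the denominators of the convergents of $\theta$ and put $\delta_k=\|q_k\theta\|$. We index the partial quotients so that $q_{k+1}=a_kq_k+q_{k-1}$. Only large $k$ will matter, and for these \cite{khinchin}
\[
\tfrac12<q_{k+1}\delta_k<1,\qquad q_{k+2}\ge2q_k,\qquad \delta_{k+2}\le\delta_k/2,\qquad \delta_{k-1}/\delta_k=[a_k;a_{k+1},\ldots].
\]

\begin{definition}
\label{def:typical}
The number $\theta$ is typical if:
\begin{enumerate}
\item $q_{k+1}=q_k^{1+o(1)}$, i.e., $\theta$ has irrationality exponent $2$;
\item every finite sequence of positive integers occurs as a block of consecutive $a_k$ (and hence occurs infinitely often).
\end{enumerate}
\end{definition}

Almost every $\theta$ is typical, by the Borel--Cantelli lemma and the ergodicity of the Gauss map. Concatenating all finite blocks in order of increasing sum gives a computable example. We assume the first condition in this section and the next two. The second is needed only in Lem.~\ref{lem:complete}.

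\subsection{Strips and Cusps}

Let $\Lambda=\{(n,n\theta-r):n,r\in\mathbb Z\}$, a lattice of covolume $1$. We call the coordinates of a point $p\in\mathbb R^2$ its \emph{time} $t(p)$ and its \emph{height} $y(p)$. Sets of lattice points are ordered by time, and a \emph{gap} is the vector from a point to the next one. The vectors $v_k=((-1)^kq_k,\delta_k)$ lie in $\Lambda$ and satisfy $v_{k-1}=a_kv_k+v_{k+1}$. Since convergents are best approximations, distinct $p,p'\in\Lambda$ satisfy
\begin{equation}
\label{eq:sep}
|t(p-p')|<q_{k}\ \Longrightarrow\ |y(p-p')|\ge\delta_{k-1}.
\end{equation}

A \emph{stage} of \emph{level} $k$ is a pair $(A,B)=(lv_k+v_{k+1},v_k)$ with $1\le l\le a_k$. We often name it by $A$ alone. Its \emph{range} is the interval $(y(A),y(A+B)]$, whose endpoints have ratio at most $2$. The ranges partition the small positive reals, and we order the stages by decreasing range. Thus level $k$ has $a_k$ stages, the first of which is $v_{k-1}$.

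Two of the vectors $\pm A,\pm B$ have positive time. One of them, $e^+$, has positive height, and the other, $e^-$, has negative height. They form a basis of $\Lambda$ with $\det(e^+,e^-)=-1$. We call $e^+$, $e^-$ and $e^++e^-=\pm(A-B)$ the gaps of the stage, the last being its \emph{third gap}. All three have time between $q_{k-1}$ and $q_{k+1}$. The basis of the next stage is obtained by replacing $\pm A$ with the third gap. Note that $A=e^+$ if $k$ is odd, and $A=-e^-$ if $k$ is even.

The three-gap theorem \cite{slater} concerns the lattice points in an open horizontal strip whose width $\omega$ lies in the range of $(A,B)$. It states that such a point $p$ is followed by $p+e^+$ if that lies in the strip, by $p+e^-$ if that lies in the strip, and by $p+e^++e^-$ otherwise. The points followed by $\pm A$, by $\pm B$ and by the third gap therefore fill substrips of widths
\begin{equation}
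\label{eq:substrips}
\omega-y(A),\qquad \omega-y(B),\qquad y(A+B)-\omega .
\end{equation}
It also follows that a strip wider than $2\delta_k$ contains a lattice point in every time interval of length $q_{k+1}$.

Put $\psi(t)=\frac1\pi\arcsin t^{-1/2}$, a convex decreasing function. For $v\in\Lambda$ with $y(v)\ge0$, define the \emph{cusp}
\[
C_v=\{p\in\mathbb R^2: y(p)>-\psi(t(p)),\ \ y(p+v)<\psi(t(p+v))\},\qquad W_v=C_v\cap\Lambda .
\]
Its \emph{width} at time $t$ is $\omega_v(t)=\psi(t)+\psi(t+t(v))-y(v)$. If $y(v)>0$, the two boundaries meet in a point, the \emph{apex}. For $n\ge2$, we have $\mu_n<0$ exactly when $n$ is the time of a point of $W_0$.

We work at a large scale $T$ and put $\sigma=T^{3/4}$. We only consider times $\asymp T$, i.e., within an absolute constant factor of $T$, and cusps with $|t(v)|\le\sigma$. The boundaries of a cusp then approach each other, both with slopes of absolute value $\asymp\sigma^{-2}$. The notation $o(1)$ refers to $T\to\infty$. We shall choose four absolute constants $N,K,m,M$, in this order, each large in terms of the earlier ones. We take $m$ divisible by $4$ and $M$ prime. In this section, implied constants do not depend on $m$ or $M$.

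Define $b$ by $q_b\le\sigma<q_{b+1}$, and call a level $k$ \emph{coarse} if $k\le b-m$. By our assumption on $\theta$, shifting an index by a constant changes $\delta_k$ only by a factor $T^{o(1)}$ at the levels we consider. In particular $\delta_{b-m}=T^{-3/4+o(1)}$, whereas $\omega_0\asymp T^{-1/2}$ lies in the range of a coarse stage.

The \emph{phase} of a stage in $W_v$ is the string of gaps that begins with the first occurrence of its third gap, and ends just before the first occurrence of the third gap of the next stage.

\begin{lemma}
\label{lem:phases}
Let $(A,B)$ be a stage of coarse level $k$ whose range is crossed by $\omega_v$.
\begin{enumerate}
\item Over any time interval $I$ shorter than $q_{k+m/2}$, the set $W_v$ consists of the lattice points of a strip, whose width is $\omega_v(t)+O(|I|/\sigma^2)$ for all $t\in I$.
\item The phases follow the order of their stages, and the phase of $(A,B)$ contains only gaps of that stage. At its two ends, $\omega_v$ is within $\delta_{k+2}/100$ of the ends of the range.
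\item While $\omega_v$ crosses the middle third of the range, there are $K$ consecutive blocks of gaps, each containing all three gaps of the stage.
\item The lower endpoints of the gaps $\pm A$ in the phase form a final segment of $W_{v+A}$, no two points of which differ by $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=k+m/2$, so that $q_h^2/\sigma^2\le2^{-m/2}$. Over $I$, each boundary sweeps an interval of heights of length $O(|I|/\sigma^2)$, and for large $m$ this is less than $\delta_{h-1}/10^4$. By \eqref{eq:sep}, at most one lattice point over $I$ has its height in the swept interval. Replace the boundary by the horizontal line that agrees with it at the time of this point, or at any time in $I$ if there is no such point. No lattice point changes sides, which proves (1). We say that we \emph{freeze} $I$. This argument and the following ones also apply to the level after $k$.

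Consider the time at which $\omega_v$ enters the range of $(A,B)$, and freeze an interval of length $q_h/2$ centred there. The width of the strip lies in the range of $(A,B)$ or of the preceding stage. Assign that stage to all points in the middle half of the interval. Do the same at the other ends of ranges; the intervals used are disjoint. At any remaining point with $\omega_v$ in the range of $(A,B)$, the distance from $\omega_v$ to the ends of the range is at least a constant times $q_h/\sigma^2$. Freezing an interval of length $3q_{k+1}$ centred at this point thus gives a strip with width in the same range, and we assign $(A,B)$ to the point.

The assigned stages advance monotonically along $W_v$, and the gap after each point is given by the three-gap theorem for its assigned stage. A third gap is longer in time than all gaps of earlier stages, and the other two gaps of a stage are also gaps of the preceding one. Moreover, each substrip in \eqref{eq:substrips} of width at least $\delta_{k+2}/300$ is visited in every time interval of length $q_{k+23}$, which is much less than $q_h/K$. These observations give (2) and (3).

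For (4), note that $y(A)$ exceeds the movement of the boundaries over time $|t(A)|$. Hence $p\in W_{v+A}$ if and only if both $p$ and $p+A$ lie in $W_v$. Where the assigned stage is $(A,B)$, such pairs are consecutive points by the three-gap theorem. Later on there are none, since the frozen strips have width at most $y(A)$. Finally, if $p$ and $p+B$ were both in the segment, then $p$ and $p+A+B$ would lie in an open strip of width at most $y(A+B)$, which is impossible.
\end{proof}

We call the segment in (4) the \emph{child} of the phase. The phases of coarse level make up the \emph{coarse part} of $W_v$. The rest is the \emph{fine part}, and there $\omega_v\le3\delta_{b-m}$.

\subsection{The End of a Cusp}

In the fine part the three-gap theorem no longer applies, and the lattice may be very skew. The next lemma holds regardless.

\begin{lemma}
\label{lem:tip}
Suppose that the apex of $C_v$ has time $\asymp T$.
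\begin{enumerate}
\item The fine part of $W_v$ can be cut into at most $m$ intervals, each having a vector $z$ such that among any $K$ consecutive points of the interval, some point is an earlier one plus $z$.
\item The last $K$ points of $W_v$ contain an $N$-term progression with difference $\pm v_b$.
\item Suppose that $p_1,\ldots,p_N$ occur in this order among the last $K$ points, and that the differences $p_{i+1}-p_i$ are congruent modulo $M\Lambda$. Then one of these differences, $z$, satisfies $|t(z)|=O(\sigma)$, $T^{-3/4-o(1)}\le|y(z)|=O(1/\sigma)$, and
\[
\det(z,p-\alpha)=O(1)
\]
whenever $p$ is the last lattice point of a cusp whose apex $\alpha$ has time $\asymp T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply the map $(t,y)\mapsto(t/\sigma,\sigma y)$, which preserves determinants, and rescale $q_k$, $\delta_k$ and widths accordingly. The boundaries now have slopes $\asymp1$ in absolute value. For $k\le b$ we have $q_k\le1$ and $\delta_{k-1}\ge1/2$. The length $\lambda$ of $v_b$ satisfies $T^{-o(1)}\le\lambda\le\sqrt2$, and the lattice lies on lines parallel to $v_b$ at spacing $1/\lambda$. The signed vertical distances to the two boundaries, taken to be positive inside the cusp, are convex functions. In particular, a line meets the cusp in at most three intervals.

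We begin with (3), which determines $N$. For $\rho\ge4$, a disc of radius $\rho/\lambda$ contains at least a constant times $\rho^2/\lambda^2$ lattice points, and a cusp contains such a disc within distance $O(\rho/\lambda)$ of its apex. Hence $|p-\alpha|=O(1/\lambda)$. It suffices to find a difference $z$ of length $O(\lambda)$, as the lower bound on $|y(z)|$ then follows from the irrationality exponent.

If $\lambda$ is small enough in terms of $K$, the last $K$ points lie within distance $C/\lambda$ of the apex, where $C$ does not depend on $K$. Choose $N\ge4$ so that they then lie on fewer than $N$ consecutive lines. The indices of the lines through $p_1,\ldots,p_N$ form a progression modulo the prime $M$ with a repeated term, so all the $p_i$ are on one line. Two successive $p_i$ lie in the same one of its at most three intervals, and their difference is $\pm jv_b$ with $j<K$. If instead $\lambda$ is bounded below in terms of $K$, the last $K$ points lie within distance $O(1)=O(\lambda)$ of the apex, and any difference will do.

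For (1) and (2), fix $C_0$ large in terms of $N$. For $p\in W_v$, let $\omega$ be the width at $p$, and let $k=k(p)$ be the least $k<b$ with $\omega\ge C_0\delta_k$, or $b$ if there is none. Then $k(p)$ is non-decreasing along $W_v$ and takes at most $m$ values on the fine part. Since $\omega<C_0\delta_{k-1}$, the points of $W_v$ within time $Nq_k$ of $p$ lie in a box of height $O(\delta_{k-1})$. By \eqref{eq:sep}, there are $O(1)$ of them.

We claim that, with $O(1)$ exceptions, $p$ belongs to an $N$-term progression in $W_v$ with difference $\pm v_k$. Suppose first that $k<b$ or $\omega\ge\sqrt{C_0}$, so that $\omega$ is much larger than $N|v_k|$. By convexity, the distance to the nearer boundary does not decrease in one of the directions $\pm v_k$. The distance to the other boundary is at least $\omega/2$, and stays positive for $N$ steps. The remaining points lie within distance $O(1)$ of the apex, and hence in $O(1)$ intervals on lines parallel to $v_b$. Only intervals with fewer than $N$ lattice points give exceptions. This proves the claim.

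For large $K$, any $K$ consecutive points include a non-exceptional point together with its whole progression, and (1) follows. The part of the cusp with $\sqrt{C_0}\le\omega<C_0\delta_{b-1}$ contains a lattice point, because the basis vectors $v_{b-1},v_b$ have length at most $3\delta_{b-1}$. So the last non-exceptional point has $k(p)=b$, and (2) follows.
\end{proof}

Let $F(\rho)=1/\sin^2(\pi\rho/2)$, the inverse function of $2\psi$. At the time $t$ of the apex we have $2\psi(t)=y(v)+O(1/\sigma)$, so the apex of $C_v$ is
\begin{equation}
\label{eq:apex}
\bigl(F(y(v))+O(\sigma),\ -y(v)/2+O(1/\sigma)\bigr).
\end{equation}

\section{Measurements by Automata}
\label{sec:measure}

We describe properties of finite factors of $x_\theta$ in monadic second-order logic (MSO), which effectively defines the regular languages \cite{buchi}. We identify the positions carrying $-1$ with the points of $W_0$. A formula can compute the time between two positions modulo $5$, and can run a finite automaton along any labelled set of positions that it has defined. None of our formulas depends on $\theta$.

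\subsection{Finding a Cusp}

\begin{definition}
A root is a set of positions with labels in $(\mathbb Z/M\mathbb Z)^2$ such that:
\begin{enumerate}
\item it is a lattice translate of a final segment of some $W_u$ with $y(u)>0$;
\item with $T=F(y(u))$, its times are at least $T/10$, and $|t(u)|\le T^{2/3}$;
\item up to an additive constant, its labels are the coordinates modulo $M$ of its points in the basis $e^+,e^-$ of some stage.
\end{enumerate}
\end{definition}

The translation will play no role, and we suppress it. The word $x_\theta=x_{-\theta}$ does not distinguish up from down. This is harmless, as $-\theta$ also has irrationality exponent $2$, and the mirror image of a cusp for $\theta$ is a lattice translate of a cusp for $-\theta$.

\begin{lemma}
\label{lem:root}
There is an MSO formula on labelled sets of positions with the following properties.
\begin{enumerate}
\item In any factor of $x_\theta$ that starts late enough, every solution is a root for $\theta$ or for $-\theta$.
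\item There are vectors $u_1,u_2,\ldots$ whose heights decrease to $0$, with $y(u_i)/y(u_{i+1})$ bounded by an absolute constant, such that each $W_{u_i}$ gives a solution in some factor starting at time $\asymp T$. This solution begins with a complete phase, at width $T^{-1/2+o(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{residue} of a vector is its time modulo $5$. At most one gap of a stage has residue $0$, since any two form a basis. Call a stage \emph{good} if its basis has residues $\beta,2\beta$ in some order, with $\beta\ne0$. A stage that is not good has residues $(\beta,-\beta)$, $(\beta,0)$ or $(\beta,\beta)$. The first kind is followed by the second. The second is followed by the second if $B$ has residue $0$, and otherwise by the third. The third is followed by a good stage. Hence any five consecutive levels contain a good stage. Also, any thirteen consecutive stages include either a good one, or ten consecutive stages of a level $k$ with $5\mid q_k$.

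\emph{Seeds.} The formula first chooses a \emph{seed}. A seed of the first type is any interval of $W_0$. For the second type, define a \emph{run} to be a maximal string of consecutive points of $W_0$ joined by gaps of residue $0$, and its length to be the number of these gaps. Choose consecutive runs which, along with the run on either side of them, have length at least $2$. Require that for some $r$, modulo $5$, the first has length $r+1$ and the others have length $r$ or $r-1$. The seed consists of the first points of the chosen runs of length $r$ modulo $5$.

Let us identify such a seed. Neighbouring gaps lie in a common frozen strip, so the gaps within a run are equal. By \eqref{eq:substrips}, a gap can occur twice in succession only if it is $\pm B$, or if it is the third gap and $l=1$. Thus the gap of a run is $z=\pm v_k$ for some $k$, the strip has width at most $3\delta_{k-1}$, and the run lasts for time $O(q_{k+1})$. Neighbouring runs therefore lie in a common frozen strip and have the same gap $z$.

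Each chosen run is a maximal progression with difference $z$ in $W_0$. Indeed, suppose that one ends at $p$ although $p+z\in W_0$, and that the next run starts at $p'$. Then $p+z$ lies strictly between the consecutive points $p'$ and $p'+z$ in time, which is absurd. The other end is symmetric. Maximal progressions in a strip differ in length by at most $1$, so we may take $r$ to be an integer for which the conditions on lengths hold exactly. The seed is then a translate of an interval of $W_{rv_k}$. Since the first run has length $r+1$, this interval starts at a width between $\delta_k/2$ and $3\delta_k$.

\emph{Decoding.} Next, the formula finds the earliest-ending string of gaps of the seed which, for some $\beta\ne0$, has residues in $\{\beta,2\beta,3\beta\}$ and splits into four blocks that each contain all three residues. It then extends the string as far as these residues persist, and requires that a further gap of the seed follows. By Lem.~\ref{lem:phases}(3), every good coarse phase contains such a string. So the string is found within $O(1)$ levels of the start of the seed, and in particular in the coarse part.

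A complete phase inside the extended string must have basis residues $(\beta,\beta)$, $(\beta,2\beta)$ or $(3\beta,3\beta)$. The only possible succession among these is from the first to the second. Hence the string contains at most two complete phases, and so at most three boundaries between phases. One of the four blocks thus lies within a single phase, whose basis must have residues $\beta,2\beta$. The next phase starts with residue $4\beta$ or $0$, so the present one ends exactly where the extension ends. In the first case the gap $\pm A$ has residue $2\beta$, and in the second it has residue $\beta$.

The formula guesses which basis vector is $e^+$; the guess is right for $\theta$ or for $-\theta$. It labels the points of the extension by adding $(1,0)$, $(0,1)$ or $(1,1)$ at each gap. Finally, it selects any non-empty final segment of the lower endpoints of the gaps $\pm A$ there. By Lem.~\ref{lem:phases}, this is a root, with $u=A$ or $u=rv_k+A$ and $|t(u)|\le T^{1/2+o(1)}$. This proves (1).

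For (2), consider thirteen consecutive stages. If one of them is good, take its phase in $W_0$, with one further gap, as the seed. Otherwise choose $r\ge4$ such that the widths from $(r-2)\delta_k$ to $(r+7)\delta_k$ belong to these stages, in a level $k$ with $5\mid q_k$. Take the runs from the last one of length $r+1$ until the width falls to $r\delta_k+T^{-0.7}$. They give a seed, which starts just after the last gap $\pm v_k$ of $W_{rv_k}$. What remains of that phase has at most two distinct gaps, so the decoding selects a later phase, which lies wholly in the seed.

In both cases, Lem.~\ref{lem:phases}(3) shows that the extension covers the part of the selected phase after the middle third. So the root can start at width $T^{-1/2+o(1)}$, and we trim it to begin with a complete phase. The height $y(u)$ is within a constant factor of the ranges of the thirteen stages, which gives the required sequence.
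\end{proof}

\subsection{Descending into a Cusp}

Fix a root, and from now on let $T=F(y(u))$. Let $Y$ be a subset of the root that is a final segment of some $W_v$. The labels tell us the differences between points of $Y$ modulo $M\Lambda$. Call a final segment of $Y$ \emph{short} if it has the property in Lem.~\ref{lem:tip}(1), with congruence modulo $M\Lambda$ in place of equality. The \emph{body} of $Y$ is what remains when its longest short final segment is deleted. It is MSO-definable.

\begin{lemma}
\label{lem:body}
The body of $Y$ lies in the coarse part of $W_v$. It contains all points of $Y$ up to the end of level $b-m'$, for an absolute constant $m'$.
\end{lemma}
\begin{proof}
The first claim follows from Lem.~\ref{lem:tip}(1). For the second, consider the complete coarse phases within one of the at most $m$ intervals of a short segment. Each has at least $K$ points. So in each of them the class $z$ is represented by some $ie^++je^-\ne0$ with $0\le i,j<K$. In the basis of the next stage, this vector has coordinates $(i-j,j)$ or $(i,j-i)$. As $M>2K$, the representatives for successive phases are the same vector. Its time lies between $q_{k-1}$ and $Kq_{k+1}$ for the level $k$ of each of these phases, so only $O(\log K)$ levels occur.
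\end{proof}

A finite automaton can follow the phases in the body. It rejects unless the first three distinct gaps have the form $e,e',e+e'$ modulo $M\Lambda$. These gaps come from two consecutive phases, and among the four vectors available there, the only triples of this form are those of the two stages. So on seeing the third, the automaton knows the current basis modulo $M\Lambda$. It tells $e^+$ from $e^-$ by their determinant. The next phase begins at the first gap congruent to $2e^++e^-$ or to $e^++2e^-$. In the first case $A=-e^-$, and in the second $A=e^+$. This reveals the next basis, the parity of the level of the phase just ended, and its gaps $\pm A$. We can therefore define the boundaries between levels, and the child of every later phase that ends in the body.

Now let $Y$ be the child of a phase of level $k$. By Lem.~\ref{lem:phases}, it starts at a width within $\delta_{k+2}/50$ of $\delta_k$, and it has no gap $\pm v_k$. If its body has three distinct gaps, the first three are thus those of the stage that follows the stage $v_k$. That stage has level $k+1$ or $k+2$, and parity tells us which. Hence, for each fixed $i\ge3$, we can define level $k+i$ inside $Y$.

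We can iterate this a fixed number of times. Call $w=A_1+\cdots+A_r$ a \emph{descent} if $A_1,\ldots,A_r$ are stages whose levels increase by at least $3$ at each step. A formula may quantify over a stage, or fix its level relative to an earlier one and then quantify over or fix its place within that level. Taking children successively, it defines a final segment of $W_{u+w}$. We say that the descent is \emph{available} if all the phases needed are found in the respective bodies. An available descent is always identified correctly, and has $|t(u+w)|\le\sigma$. By Lem.~\ref{lem:body}, once the automaton has started in the root, every descent through later stages with heights at least $T^{-0.7}$ is available.

Our formulas also guess $N$ points among the last $K$ of the root, with successive differences congruent modulo $M\Lambda$. Let $z$ be the vector given by Lem.~\ref{lem:tip}(3). For an available descent $w$, let $p$ be the last point of $W_{u+w}$. The \emph{reading} of $w$ is $\det(z,p)/M\in\mathbb R/\mathbb Z$. The labels determine it up to an additive constant, which will cancel in all our tests. Put $\varepsilon=10^{-6}$.

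\begin{proposition}
\label{prop:reading}
The reading of every available descent $w$ is within $\varepsilon$ of $f(y(w))$ modulo $1$, where
\[
f(\rho)=-\frac1M\Bigl(y(z)\,F(y(u)+\rho)+\tfrac12\,t(z)\,(y(u)+\rho)\Bigr).
\]
For $2\le r\le7$ and $0\le\rho=O(T^{-1/2})$, we have $|f^{(r)}(\rho)|=T^{1/4+r/2+o(1)}$.
\end{proposition}
\begin{proof}
By Lem.~\ref{lem:tip}(3) and \eqref{eq:apex}, the error is $O(1/M)$, which is at most $\varepsilon$ for large $M$. The second claim holds because $|y(z)|=T^{-3/4+o(1)}$, $y(u)\asymp T^{-1/2}$, and $|F^{(r)}(\rho)|\asymp\rho^{-2-r}$ for small $\rho$.
\end{proof}

\section{Prefix-Independent Verification}
\label{sec:main}

A \emph{system} $\mathcal E$ is a finite set of equations of the forms
\[
\xi_i=1,\qquad \xi_i+\xi_{i'}=\xi_{i''},\qquad \xi_i\,\xi_{i'}=\xi_{i''}
\]
in positive integer unknowns $\xi_1,\ldots,\xi_d$, in which no unknown is the second factor of two products. Solvability of systems is undecidable \cite{matiyasevich}. The restriction on second factors costs nothing, since we can copy an unknown using two additions.

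\begin{theorem}
\label{thm:main}
Given a system $\mathcal E$, we can compute a prefix-independent $\omega$-regular language $L_{\mathcal E}$ such that, for every typical $\theta$, we have $x_\theta\in L_{\mathcal E}$ if and only if $\mathcal E$ has a solution.
\end{theorem}

We take $L_{\mathcal E}=(\Sigma^*R_{\mathcal E})^\omega$, where the regular language $R_{\mathcal E}\subseteq\Sigma^+$ is defined by the MSO sentence below. A word lies in $L_{\mathcal E}$ if and only if it has factors in $R_{\mathcal E}$ that start arbitrarily late, so $L_{\mathcal E}$ is prefix-independent. The theorem will follow from Lems.~\ref{lem:sound} and \ref{lem:complete}.

The sentence guesses a root using Lem.~\ref{lem:root}, the points that determine $z$, and consecutive phases $A_0,\ldots,A_J$ of the root within one level $k$. Thus $A_j=A_0-jv_k$. For $1\le i\le d$, put
\[
k_i=k+3i,\qquad h_i=k+6d+6-3i .
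\]
The sentence requires that $a_{k_i}\ge2$. The proposed solution is $\xi_i=a_{k_i}-1$.

Each $i$ has three \emph{probes} $(i,1),(i,2),(i,3)$, given respectively by the pairs
\[
(w,w')=(v_{h_i},0),\qquad(v_{h_i-1},0),\qquad(v_{h_i-2},v_{h_i}).
\]
Let $D_l=lv_{k_i}+v_{k_i+1}$, for $1\le l\le\xi_i+1$, be the stages of level $k_i$. For each probe, define
\begin{gather*}
g(j,l)=f(y(A_j+D_l+w))-f(y(A_j+D_l+w')),\\
s(j,l)=g(j,l+1)-g(j,l),\qquad s(j)=s(j,1),\qquad S(j)=g(j,\xi_i+1)-g(j,1).
\end{gather*}
We write $s_{i,r}$ and $S_{i,r}$ when the probe needs to be named. All the sums of vectors here are descents, and the sentence requires them to be available. The intention is that, as $j$ increases, $s(j)$ turns slowly around $\mathbb R/\mathbb Z$, and $S(j)$ turns $\xi_i$ times as fast.

Suppose that $E-E'$ is a signed sum of at most $24$ values of $f$ at available descents. The \emph{test} $E\approx E'$ asks whether the corresponding sum of readings is within $25\varepsilon$ of $0$. By Prop.~\ref{prop:reading}, it succeeds if $\|E-E'\|\le\varepsilon$, and its success implies $\|E-E'\|\le\eta$, where $\eta=50\varepsilon$. For sequences, $E\sim E'$ means that $E(j)-E'(j)\approx E(0)-E'(0)$ for all $j$. The sentence checks the following conditions.
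\begin{description}
\item[(A)] Let $A$ be any phase of the root from $A_0$ onwards, and let $h$ exceed its level by at least $3$. Let $w_0,\ldots,w_3$ be the first stages of levels $h,h+3,h+6,h+9$. If all sixteen descents are available, then
\[
\sum_{I\subseteq\{0,1,2,3\}}(-1)^{|I|}f\Bigl(y\Bigl(A+\sum_{i\in I}w_i\Bigr)\Bigr)\approx0 .
\]
\item[(B)] For every probe and all $j,l$: $s(j,l)\approx s(j)$, $s(j+1)\approx s(j)$, and $S(j+1)\approx S(j)$.
\item[(C)] Every probe has seven consecutive $j$ such that $g(j,l)\approx g(j,1)$ for all $l$.
\item[(D)] Lift the readings of $s_{1,1}(j)-s_{1,1}(0)$ to a real sequence that starts at $0$ and has steps of size at most $25\varepsilon$. Its absolute value never exceeds $d+4$, and is at least $d+2$ at $j=J$.
\item[(E)] With $U=S_{d,1}$, we have $s_{i+1,1}\sim S_{i,1}$ for $i<d$, and $s_{i,2}\sim U$ for all $i$. Furthermore:
\begin{itemize}
\item $S_{i,2}\sim U$ for each equation $\xi_i=1$;
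\item $S_{i,2}+S_{i',2}\sim S_{i'',2}$ for each equation $\xi_i+\xi_{i'}=\xi_{i''}$;
\item $s_{i',3}\sim S_{i,2}$ and $S_{i',3}\sim S_{i'',2}$ for each equation $\xi_i\xi_{i'}=\xi_{i''}$.
\end{itemize}
\end{description}
These conditions are MSO-definable by Sec.~\ref{sec:measure}. Note that a quantified $l$ is only ever used inside the child of a single $A_j$, and a quantified $h$ inside the child of a single $A$. Condition (D) needs only a bounded counter, since readings are multiples of $1/M$.

\begin{lemma}
\label{lem:sound}
Suppose that $\theta$ has irrationality exponent $2$. If $x_\theta\in L_{\mathcal E}$, then $\mathcal E$ has a solution.
\end{lemma}
\begin{proof}
Take a factor in $R_{\mathcal E}$ that starts sufficiently late, and replace $\theta$ by $-\theta$ if necessary.

We first deduce from (A) that $\delta_k\le T^{-13/24}$. Suppose not, and choose $h$ with $\delta_h=T^{-0.551+o(1)}$. Write the sum in (A) as $G(y(A))$. On $[0,T^{-13/24}]$, the mean value theorem gives $|G'|=(1+o(1))\Gamma$, where
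\[
\Gamma=|f^{(5)}(0)|\,y(w_0)y(w_1)y(w_2)y(w_3)=T^{0.546+o(1)}.
\]
The heights of successive stages have ratio at most $2$, so there are stages $A,A'$ with $\Gamma y(A)\in[0.2,0.4]$ and $\Gamma y(A')\in[0.05,0.1]$. As $13/24<0.546<0.551$, both come after $A_0$ and long before level $h$, and all the descents are available. But $G(y(A))$ and $G(y(A'))$ differ by an amount between $0.09$ and $0.36$, so they cannot both be within $\eta$ of an integer. This contradicts (A).

Let $\Delta$ be the difference operator in $j$. Since $T^{15/4+o(1)}\delta_k^7=o(1)$, Prop.~\ref{prop:reading} now gives, for every probe and uniformly in $j$ and $l$,
\begin{equation}
\label{eq:seventh}
\Delta^7s(j,l)=o(1),\qquad \Delta^7S(j)=o(1).
\end{equation}

By (B), each of $s,S$ is congruent modulo $1$ to a real sequence with steps of size at most $\eta$. Let $[s]$ and $[S]$ be the net changes of these sequences from $j=0$ to $j=J$. We claim that for each probe of $i$,
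\begin{equation}
\label{eq:gear}
\bigl|[S]-\xi_i[s]\bigr|\le2\eta\,\xi_i .
\end{equation}

Let $\tilde s$ be the lift of $s$ with small steps that is within $\eta$ of $0$ at the first index in (C). Let $\tilde s(j,l)$ be the number congruent to $s(j,l)$ that lies within $\eta$ of $\tilde s(j)$. Put $\tilde S(j)=\sum_{l=1}^{\xi_i}\tilde s(j,l)$. Then $\tilde S$ is congruent to $S$, and $|\tilde S-\xi_i\tilde s|\le\eta\xi_i$. So \eqref{eq:gear} will follow once we show that $|\Delta\tilde S|\le\eta$.

At the seven indices in (C), the terms $\tilde s(j,l)$ have size at most $8\eta$, and all their partial sums are within $\eta$ of an integer. That integer is always $0$, by induction on $l$. Hence $|\tilde S|\le\eta$ at these indices. By (B), every value of $\Delta\tilde S$ is within $\eta$ of an integer, so six consecutive values are within $\eta$ of $0$.

Next, $|\Delta\tilde s(j,l)|\le3\eta$, and so $|\Delta^7\tilde s(j,l)|\le192\eta$. This number is congruent to $\Delta^7s(j,l)$, and is therefore equal to it by \eqref{eq:seventh}. Summing these equalities over $l$ gives $\Delta^7\tilde S=\Delta^7S=o(1)$. Thus, if six consecutive values of $\Delta\tilde S$ are within $\eta$ of $0$, the value on either side has size at most $64\eta$, and hence at most $\eta$. Induction in both directions proves \eqref{eq:gear}.

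If $E\sim E'$ is one of the tests in (E), the lift of $E-E'$ has small steps and stays within $\eta$ of its initial value modulo $1$. So the net changes of the two sides differ by at most $\eta$. Put $\Pi=\xi_1\cdots\xi_d$. By (D) we have $|[s_{1,1}]|\ge d+1$, and applying \eqref{eq:gear} along the probes $(i,1)$ gives
\[
|[U]|\ge(d+1-3d\eta)\,\Pi\ge\Pi .
\]
We also have $|[S_{i,2}]-\xi_i[U]|\le3\eta\xi_i$ for every $i$, and $|[S_{i',3}]-\xi_i\xi_{i'}[U]|\le6\eta\xi_i\xi_{i'}$ for each product.

Let $e$ be the absolute difference between the two sides of an equation of $\mathcal E$. For the first two forms of equation, the tests give $e\Pi\le10\eta\Pi$. For a product, they give
\[
e\Pi\le6\eta\,\xi_i\xi_{i'}+4\eta\,\xi_{i''}\le6\eta e+10\eta\Pi .
\]
As $e$ is an integer, it is $0$ in all cases.
\end{proof}

\begin{lemma}
\label{lem:complete}
Suppose that $\theta$ is typical. If $\mathcal E$ has a solution, then $x_\theta\in L_{\mathcal E}$.
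\end{lemma}
\begin{proof}
Let $\xi_1,\ldots,\xi_d$ be a solution, with product $\Pi$. Let $\kappa_i$ be the value of the first factor in the product whose second factor is $\xi_i$, or $1$ if there is no such product. The tests in (E) ask for the sequences $s_{i,r}$ to turn at speeds proportional to
\[
n_{i,1}=\xi_1\cdots\xi_{i-1},\qquad n_{i,2}=\Pi,\qquad n_{i,3}=\kappa_i\Pi .
\]
We shall choose a block of partial quotients that gives these proportions, and then a root that gives a suitable common speed.

\emph{The block.} For large integers $H=H_1,H_2,\ldots,H_d$, prescribe
\[
a_{k_i}=\xi_i+1,\quad a_{k_i+1}=H,\quad a_{h_i-1}=\kappa_i,\quad a_{h_i}=\Pi/n_{i,1},\quad a_{h_i+1}=H_i ,
\]
and let the other partial quotients with indices from $k+1$ to $h_1$ be $1$. For each probe put $\nu_{i,r}=\delta_{k_i}\,y(w-w')$. As all the $H_i$ tend to infinity, $\nu_{i,2}/\nu_{i,1}$ tends to $\Pi/n_{i,1}$, while $\nu_{i,3}/\nu_{i,2}=\kappa_i$ exactly. Moreover, for $i\ge2$,
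\[
\frac{\delta_{k_{i-1}}}{H\,\delta_{k_i}}\longrightarrow\xi_i+2,\qquad
\frac{\delta_{h_i}}{H_i\,\delta_{h_{i-1}}}\longrightarrow\kappa_{i-1}a_{h_{i-1}}+1 .
\]
These limits are uniform in the partial quotients outside the block. Taking $H_i=\lfloor c_iH\rfloor$ for suitable constants $c_i>0$ makes $\nu_{i,1}/\nu_{i-1,1}$ tend to $\xi_{i-1}$. So we can fix $H$ such that, for all probes,
\begin{equation}
\label{eq:speeds}
|\nu_{i,r}/\nu_{1,1}-n_{i,r}|\le\zeta,\qquad\text{where }\zeta=\frac{\varepsilon}{10(d+4)\Pi}.
\end{equation}

\emph{The root.} Use the roots of Lem.~\ref{lem:root}(2), with $z=\pm v_b$ as provided by Lem.~\ref{lem:tip}(2). Along this sequence of roots, the quantity
\[
|f'''(0)|=\delta_b\,|F'''(y(u))|/M=T^{7/4+o(1)}
\]
tends to infinity. Since $\delta_b$ never increases, it grows by at most an absolute factor $C$ from one root to the next. Put $\tau_0=\varepsilon/(100\Pi^3)$, and complete the block by prescribing a value $a_k>C(d+4)/\tau_0$.

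As $\theta$ is typical, the block occurs with $k$ arbitrarily large. For such an occurrence, choose the first root for which $\tau=|f'''(0)|\,\delta_k\,\nu_{1,1}$ is at least $\tau_0/C$. Then $\tau\le\tau_0$. The block is fixed, so $\delta_k^3=T^{-7/4+o(1)}$, and all levels in the block have heights $T^{-7/12+o(1)}$. Hence the root contains level $k$, and all the descents in the probes are available. Take $J=\lceil(d+3)/\tau\rceil<a_k$, and let $A_0$ be the first stage of level $k$.

\emph{The tests.} Every test evaluates $f$ on $[0,2\delta_{k-1}]$. There $f$ differs from its cubic Taylor polynomial by at most $T^{9/4-7/3+o(1)}=o(1)$. It is thus enough to verify the tests for this polynomial, with some room to spare. Its fourth differences vanish, which gives (A).

For a probe $(i,r)$, put $\tau'=\tau\nu_{i,r}/\nu_{1,1}$, so that $\xi_i\tau'\le\varepsilon/50$. A second difference of a cubic is affine. So, with the same sign for all probes,
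\[
s(j,l)=s(0)\pm\tau'\bigl(j-(l-1)\delta_{k_i}/\delta_k\bigr),\qquad S(j)=S(0)\pm\xi_i\tau'j .
\]
Here $0\le(l-1)\delta_{k_i}/\delta_k\le1$. This gives (B), and (D) follows from the choice of $J$.

Since $s$ changes by more than $3$ in total, it crosses an integer well inside the interval of indices. So there are seven consecutive $j$ for which every $s(j,l)$ is within $8\tau'$ of that integer. For these $j$ we get $\|g(j,l)-g(j,1)\|\le8\xi_i\tau'<\varepsilon/2$, which gives (C).

Finally, the two sides of each test in (E) are affine in $j$. Because $\xi_1,\ldots,\xi_d$ is a solution, \eqref{eq:speeds} shows that their slopes differ by at most $3\Pi\zeta\tau$. Their difference thus changes by at most $3\Pi\zeta(d+4)<\varepsilon/2$, which gives (E).

We have found factors in $R_{\mathcal E}$ that start arbitrarily late.
\end{proof}

\begin{corollary}
For every typical $\theta$, it is undecidable whether $x_\theta$ belongs to a given prefix-independent $\omega$-regular language. It is also undecidable whether a given such language contains $x_\theta$ for almost every $\theta$.
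\end{corollary}

\section{The Algebraic Case}

We now show that no such reduction is possible for real algebraic LRS of lower order. Let $c_i,z_i$ be finitely many non-zero algebraic numbers with $|z_i|=1$, such that no quotient $z_i/z_j$ with $i\ne j$ is a root of unity. Let $0<\rho<1$ be rational. By the theory of $S$-unit sums \cite{evertse}, there is $n_0$ such that
\begin{equation}
\label{eq:nc}
\Bigl|\sum_ic_iz_i^n\Bigr|>\rho^n\qquad\text{for all }n\ge n_0 .
\end{equation}
\emph{Effective non-cancellation} is the statement that $n_0$ can be computed. It is proved in the preprints \cite[Thm.~1.2]{hejian} and \cite[Cor.~3.3]{baccetti}, both of which build on a preprint of OpenAI on Vojta's conjecture.

\begin{theorem}
\label{thm:five}
Given a real algebraic LRS of order at most five and a prefix-independent $\omega$-regular language $L$, we can decide whether the sign description belongs to $L$. Given effective non-cancellation, the same holds for all $\omega$-regular $L$.
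\end{theorem}
\begin{proof}
Suppose first that no non-real root is repeated. Split the indices into residue classes such that, in each class, all real roots are positive and no quotient of distinct roots is a root of unity. Only real roots can then have non-constant coefficients in the closed form. If a class is identically zero, or has a dominant root with a non-constant coefficient, its sign is constant from a computable index. In any other class, \eqref{eq:nc} shows that the dominant terms eventually have a non-zero sum, which determines the sign.

So from some index on, the sign description is an interleaving of toric words defined by open semi-algebraic sets that we can compute. It is therefore almost-periodic, and we can decide which factors occur infinitely often \cite[Sec.~6.4]{toric}, \cite[App.~A]{almagor}. This suffices to decide prefix-independent properties \cite[Thm.~11]{noisy}. Given effective non-cancellation, the index is computable as well. The sign description is then effectively almost-periodic \cite[Lem.~5]{noisy}, and Sem\"enov's theorem \cite{semenov} decides all $\omega$-regular properties.

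Now suppose that a non-real root $\lambda$ is repeated. As the order is at most five, the sequence has the form
\[
2\operatorname{Re}\bigl((an+a')\lambda^n\bigr)+c\,r^n ,
\]
with $a\ne0$ and $c,r$ real. If $\lambda/\overline\lambda$ is a root of unity, or if $c\ne0$ and $|r|>|\lambda|$, the sign description is effectively ultimately periodic. Otherwise there are at most three dominant roots, and no quotient of two of them is a root of unity, so we can compute an index beyond all the zeros \cite[Lem.~7]{noisy}. Dividing by $2|a|n|\lambda|^n$ gives $\cos(n\arg\lambda+\arg a)+O(1/n)$, with an effective constant. Beyond the zeros, the sign description is thus a noisy trace, with effectively vanishing noise, of an irrational rotation coded by two semicircles. It is effectively almost-periodic by \cite[Thm.~4]{noisy}, as in Case (2) of \cite[Thm.~6]{noisy}, and Sem\"enov's theorem applies again.
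\end{proof}

If $e^{2\pi i\theta}$ is algebraic, then \eqref{eq:mu} is a real algebraic LRS. Thms.~\ref{thm:main} and \ref{thm:five} therefore combine as follows.

\begin{corollary}
\label{cor:threshold}
Suppose that $e^{2\pi i\theta}$ is algebraic for some typical $\theta$. Then prefix-independent model checking of real algebraic LRS of order at most $d$ is decidable if and only if $d\le5$. At order six it is undecidable for one fixed sequence with three dominant roots. If $\arg(3+4i)/2\pi$ is typical, we may take the integer sequence
\[
(n-2)\,5^n-n\operatorname{Re}\bigl((3+4i)^n\bigr).
\]
\end{corollary}

The hypothesis is open. It is generally expected that the angle of every algebraic number on the unit circle, other than a root of unity, behaves like a random real number, and is thus typical. The first condition of Def.~\ref{def:typical} is predicted by the usual conjectures on linear forms in logarithms \cite{waldschmidt}. For the angle of $3+4i$, a recent preprint bounds the irrationality exponent by $3$ \cite{chudnovsky}. As for the second condition, we know of no such angle whose partial quotients have even been proved unbounded. What Thm.~\ref{thm:main} shows unconditionally is that a model-checking algorithm for real algebraic LRS of order six can exist only if \emph{every} one of these angles is atypical.

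\end{document}
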